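# A Cramér theorem for Adaptive Multilevel Splitting with unbounded observables in an idealized setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** One run of the Adaptive Multilevel Splitting (AMS) algorithm estimates $\mathbb P(X>a)$ for all thresholds $a$ at once. By integration, it estimates the mean of any non-decreasing observable $Y=\varphi(X)\ge 0$. We determine what replaces Cramér's exponential moment condition for this estimator.

In the idealized setting with $n$ replicas, we prove a Large Deviations Principle for every integrable $Y$. The probability of a fixed overestimation is exponentially small in $n$ if and only if $\mathbb E[Y\exp(c\sqrt{\log_+Y})]<\infty$ for some $c>0$. If $\kappa$ is the supremum of such $c$, the rate function tends to $\kappa^2/2$ at infinity. When $\kappa=0$, we find the exact logarithmic asymptotics, with no regularity assumption on the tail.

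Finally, we allow arbitrary algorithms based on conditional sampling and count every sample. A consistent estimator of $\mathbb E[X]$ can then have exponentially small error probabilities if and only if $X$ has a moment of order greater than one.

## 1 Introduction

Many expectations of practical interest, such as mean losses or Bayesian evidences, receive a substantial contribution from rare events. Plain Monte-Carlo handles them poorly, and Cramér's theorem quantifies this. The average of $n$ independent copies of $Y\geq0$ exceeds $\mathbb E[Y]+\epsilon$ with exponentially small probability if and only if $\mathbb E[e^{cY}]<\infty$ for some $c>0$. Exponential bounds for heavier tails have been obtained by using a control variate with known mean [KM], or by tuning the estimator to a prescribed confidence level [DLLO].

Splitting methods change the way the samples are produced. The AMS algorithm [CG] keeps $n$ replicas of a real random variable $X$. It repeatedly replaces the $k$ lowest by new samples conditioned to exceed the current level. The setting is called *idealized* when this conditional sampling is exact. The algorithm then gives an estimator $\hat p^{n,k}(a)$ of $p(a)=\mathbb P(X>a)$ which is unbiased [GHM, BLR] and asymptotically normal [BGT]; see [CDGR] for a Central Limit Theorem beyond the idealized setting.

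Bréhier [Br] proved that, for fixed $a$ and $k$, this estimator satisfies a Large Deviations Principle (LDP) as $n\to\infty$, with rate function
$$I(y)=\log(y)\log\frac{\log p}{\log y}+\log\frac yp,\qquad y\in(0,1),\quad p=p(a).\tag{1}$$
He showed that $I$ dominates Cramér's rate function for Bernoulli variables. He also observed that $\hat p^{n,1}/p$ has a log-normal limit when $-\log p$ is proportional to $n$.

For an indicator function, Cramér's condition is automatic. We ask what it becomes for an unbounded observable $Y=\varphi(X)$, whose mean $m=\int p(a)\,d\varphi(a)$ is estimated by
$$\hat m_n=\int \hat p^{n,k}(a)\,d\varphi(a).$$
For $k=1$, this is Walter's unbiased version [Wa] of Skilling's nested sampling [Sk]. Walter proved that its variance is finite if $\mathbb E[Y^{1+1/n}]<\infty$. Chopin and Robert [CR] proved a Central Limit Theorem for truncated nested sampling under smoothness assumptions. To our knowledge, the large deviations of $\hat m_n$ have not been studied. They cannot be deduced from (1), since the integral involves all thresholds, including those in the log-normal regime and far beyond it.

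The answer depends on the index
$$\kappa=\sup\Bigl\{c\ge0:\ \mathbb E\bigl[Ye^{c\sqrt{\log_+Y}}\bigr]<\infty\Bigr\}\in[0,\infty].\tag{2}$$
Theorem 3.1 gives an LDP for every integrable $Y$ and every $k=o(n)$. Its rate function is positive to the right of $m$ exactly when $\kappa>0$, and tends to $\kappa^2/2$ at infinity. In particular, error probabilities are exponentially small for every Pareto law with a finite mean. Theorem 3.4 treats all the remaining laws. When $\kappa=0$, it gives an explicit sequence $v_n=o(n)$ such that $\log\mathbb P(\hat m_n>y)\sim-v_n$ for every $y>m$.

As in [Br], these rates are expressed per replica. Theorem 6.2 answers the same question per sample, among all algorithms which use conditional sampling. The necessary and sufficient conditions are as follows.

| Method | Decay | Condition, for some $c>0$ |
|---|---|---|
| Crude Monte-Carlo, $n$ samples | exponential in $n$ | $\mathbb E[e^{cY}]<\infty$ (Cramér) |
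| AMS, $n$ replicas | exponential in $n$ | $\mathbb E[Ye^{c\sqrt{\log_+Y}}]<\infty$ |
| Best consistent algorithm, $N$ conditional samples ($Y=X$) | exponential in $N$ | $\mathbb E[Y^{1+c}]<\infty$ |

Section 2 describes the estimator and Section 3 states the main results. Section 4 presents the tools, which are applied in Section 5. Section 6 compares AMS with other algorithms. The technical estimates are proved in Section 7, and Section 8 lists some open questions.

## 2 Description of the estimator

### 2.1 Assumptions

The random variable $X>0$ has a continuous distribution function, and we can sample from $\mathcal L(X\mid X>z)$ whenever $p(z)>0$.

The function $\varphi:[0,\infty)\to[0,\infty)$ is non-decreasing and left-continuous, with $\varphi(0)=0$. Thus $\varphi(x)$ is the mass of $[0,x)$ for a measure $d\varphi$. We set $Y=\varphi(X)$ and assume that $m=\mathbb E[Y]\in(0,\infty)$.

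The parameter $k\in\{1,\dots,n-1\}$ may depend on $n$. We assume that $\rho_n:=1-k/n\to1$.

### 2.2 The algorithm

**Algorithm 2.1.** Draw $n$ independent copies of $X$. For $j=1,2,\dots$, let $Z^j$ be the $k$-th smallest current replica, and replace the $k$ smallest replicas by independent samples from $\mathcal L(X\mid X>Z^j)$.

If $p(a)>0$, let $J(a)$ be the number of levels $Z^j\le a$. Let $R(a)$ be the number of replicas above $a$ after $J(a)$ iterations. Set
$$\hat p^{n,k}(a)=\frac{R(a)}n\Bigl(1-\frac kn\Bigr)^{J(a)},$$
and set $\hat p^{n,k}(a)=0$ if $p(a)=0$. For each fixed $a$, this is almost surely the estimator of [Br].

To allow for finite runs, we fix any sequence $\delta_n\in[0,1)$ with $\delta_n\to0$, and define
$$\hat m_n=\int\hat p^{n,k}(a)\,\mathbf 1_{\hat p^{n,k}(a)>\delta_n}\,d\varphi(a).$$
Computing $\hat m_n$ takes at most $n(1+\log(1/\delta_n))$ samples. The choice $\delta_n=0$ gives the untruncated estimator, which for $k=1$ equals $\sum_{j\ge1}\frac1n(1-\frac1n)^{j-1}\varphi(Z^j)$.

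### 2.3 Properties of the algorithm

**Reduction to the exponential case.** As in [GHM, BLR], we use the variable $t=L(a):=-\log p(a)$. The variable $L(X)$ is standard exponential, and $L$ maps Algorithm 2.1 to the same algorithm for the exponential law.

By lack of memory, $R(a)=R_{L(a)}$ and $\hat p^{n,k}(a)=\exp(-G_n(L(a)))$, where:

- $(R_t)$ is a Markov chain on $\{n-k+1,\dots,n\}$ started at $n$. It leaves $r$ at rate $r$, and goes to $r-1$, or to $n$ if $r=n-k+1$.
- $G_n(0)=0$, and $G_n$ increases by $-\log(1-1/r)$ at each transition from $r$. When $k=1$, this includes the transitions from $n$ to $n$.

We write $(\mathcal F_t)$ for the filtration of $(R,G_n)$.

Let $\nu$ be the image under $L$ of the restriction of $d\varphi$ to $\{p>0\}$. Define
$$Q(t)=\nu([0,t]),\qquad \pi(dt)=e^{-t}\nu(dt),\qquad \beta(t)=t-\log Q(t).$$
Then $\pi$ has total mass $m$. We have $Q(L(X)-)\le Y\le Q(L(X))$, and $L(X)$ has no atom, so $Y=Q(L(X))$ almost surely. In particular $m=\int_0^\infty Q(t)e^{-t}dt$, and $\beta(t)\to\infty$.

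**Exponential martingales.** Let $M_t=e^{t-G_n(t)}$, the ratio of the estimated to the true probability. For $\theta\in\mathbb R$, put
$$\psi_r(\theta)=\theta+r\bigl((1-1/r)^\theta-1\bigr).$$
The jump rates and jump sizes are bounded, so
$$M_t^\theta\exp\Bigl(-\int_0^t\psi_{R_s}(\theta)\,ds\Bigr)\quad\text{is a martingale with mean }1.\tag{3}$$
Since $\psi_r(1)=0$, $M$ is itself a martingale. It is the analogue of the Kaplan–Meier martingale of survival analysis [Gi]. Taylor's formula gives
$$\psi_r(\theta)=\frac{\theta(\theta-1)}{2r}(1-\zeta)^{\theta-2}\quad\text{for some }\zeta\in(0,1/r).\tag{4}$$
Hence, for $n-k<r\le n$,
$$\psi_r(\theta)\le\frac{\theta(\theta-1)}{2\rho_nn}\ \text{ if }\theta\ge1,\qquad \psi_r(\theta)\le\frac{\theta(\theta-1)}{2n}\ \text{ if }0\le\theta\le1.\tag{5}$$

## 3 The Large Deviations results

Let $\ell(x)=x\log x-x+1$ for $x\ge0$. A *path* is a non-decreasing, locally absolutely continuous function $g$ on $[0,\infty)$ with $g(0)=0$. Define
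$$H(g)=\int_0^\infty\ell(g'(t))\,dt,\qquad\Phi(g)=\int e^{-g}\,d\nu,\qquad K(y)=\inf\{H(g):\Phi(g)=y\},$$
with $\inf\emptyset=+\infty$.

**Theorem 3.1.** *The laws of $\hat m_n$ satisfy an LDP on $\mathbb R$ with speed $n$ and rate function $K$. Moreover:*

1. *$K(m)=0$, and $K(y)>0$ for all $y<m$.*
2. *If $\kappa>0$, then $K(y)>0$ for all $y>m$. If $\kappa=0$, then $K$ vanishes on $[m,\infty)$.*
3. *$K(y)$ increases to $\kappa^2/2$ as $y\to+\infty$. In particular, $K$ has compact level sets if and only if $\kappa=\infty$.*

The rate function depends neither on $k$ nor on $\delta_n$.

For $\varphi=\mathbf 1_{(a,\infty)}$, the measure $\nu$ is the unit mass at $T=-\log p$. Jensen's inequality gives $K(y)=T\ell(-\log(y)/T)$ on $(0,1]$. This recovers (1), now for all $k=o(n)$. The endpoint value $K(1)=-\log p$ is finite, in agreement with $\mathbb P(\hat p^{n,k}=1)=p^n$.

Items 1–3 follow from the next proposition. We write $H_T$ and $\Phi_T$ for the integrals restricted to $[0,T]$, and we set $W(c)=\int e^{c\sqrt t}\,\pi(dt)$.

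**Proposition 3.2.** *The function $K$ is lower semicontinuous, and:*

- *(a) $K(y)=\inf\{H(g):\Phi(g)\le y\}$ for $y\le m$, and $K(y)=\inf\{H(g):\Phi(g)\ge y\}$ for $y\ge m$.*
- *(b) For $y<m$, we have $K(y)=\lim_{T\to\infty}\inf\{H_T(g):\Phi_T(g)\le y+1/T\}>0$.*
- *(c) If $0<c<\kappa$, then $W(c)<\infty$, and $K(y)\ge c^2/2$ for $y>W(c)$.*
- *(d) $K(y)\le\kappa^2/2$ for all $y\ge m$.*

For item 2, note that $W(c)\to m$ as $c\downarrow0$ when $\kappa>0$.

For Pareto and exponential laws, the rate function can be computed.

**Proposition 3.3.** *Let $\varphi(x)=x$ and $p(a)=(1+\xi a)^{-1/\xi}$ with $0\le\xi<1$, where $\xi=0$ means $p(a)=e^{-a}$. Then $m=1/(1-\xi)$ and, for $y>0$,*
$$K(y)=\int_m^y\frac{u(z)}z\,dz,\qquad\text{where }u(z)\in\mathbb R\text{ solves }\ \frac{1-e^{-u}}u=\xi+\frac1z .$$

When $\kappa=0$, upper deviations occur at a speed slower than $n$. Define
$$f_n(b,t)=\frac n{2t}\Bigl(b+\frac t{2n}\Bigr)^2,\qquad b_n(t)=1+\log\frac m{\pi([t,t+n])}\in[1,\infty],\qquad v_n=\inf_{t>0}f_n(b_n(t),t).$$

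**Theorem 3.4.** *Assume that $\kappa=0$ and $\delta_n=0$. Then $v_n\to\infty$ and $v_n/n\to0$. For every $y>m$,*
$$\lim_{n\to\infty}\frac1{v_n}\log\mathbb P(\hat m_n>y)=-1.$$

**Corollary 3.5.** *Let $\delta_n=0$ and $y>m$.*

- *(i) If $\log(x\,\mathbb P(Y>x))\sim-c(\log x)^\gamma$ as $x\to\infty$, with $c>0$ and $0<\gamma<1/2$, then*
$$\log\mathbb P(\hat m_n>y)\sim-\frac{c(1-\gamma)^2}{1-2\gamma}\bigl(2c(1-2\gamma)n\bigr)^{\gamma/(1-\gamma)}.$$
- *(ii) If $\mathbb P(Y>x)\asymp x^{-1}(\log x)^{-1-\alpha}$ with $\alpha>0$, then $\mathbb P(\hat m_n>y)=n^{-\alpha+o(1)}$.*

As $\gamma\uparrow1/2$, the expression in (i) tends to $-nc^2/2$. This matches item 3 of Theorem 3.1, since $\kappa=c$ when $\gamma=1/2$.

## 4 Strategy of the proof

We separate the levels below and above a fixed $T$:
$$\Phi_T(G_n)-\delta_nQ(T)\le\hat m_n\le\Phi_T(G_n)+D_T,\qquad D_T:=\int_{(T,\infty)}M_t\,\pi(dt).\tag{6}$$
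The functional $\Phi_T$ is continuous for the uniform norm, so the first part is handled by a sample path LDP.

**Proposition 4.1.** *For each $T$, the processes $(G_n(t))_{t\le T}$ satisfy an LDP for the uniform norm, with speed $n$. The rate function is good, equals $H_T$ on paths, and is infinite elsewhere.*

The main task is to control $D_T$. The next bound compares $\log M_t$ with a Gaussian variable of mean $-t/(2n)$ and variance $t/n$. It holds at all depths $t$, however large compared with $n$.

**Lemma 4.2.** *For $0<t_1\le t_2$ and $b>-t_1/(2n)$,*
$$\mathbb P\Bigl(\sup_{t_1\le t\le t_2}M_t\ge e^b\Bigr)\le\exp\Bigl(-\rho_n\min_{t_1\le t\le t_2}f_n(b,t)\Bigr).$$

The origin of (2) is now visible. When $\delta_n=0$, we have $\hat m_n\ge e^{-\beta(t)}M_t$. An error of order one therefore occurs when $\log M_t$ exceeds $\beta(t)$, at a Gaussian cost of about $n\beta(t)^2/(2t)$. The critical growth is thus $\beta(t)\asymp\sqrt t$, and the next lemma relates it to moments.

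**Lemma 4.3.** *We have $\kappa=\liminf_{t\to\infty}\beta(t)/\sqrt t$.*

We will use the following elementary bounds, valid for $b\ge0$:
$$f_n(b,t)=\frac{nb^2}{2t}+\frac b2+\frac t{8n}\ \ge\ \max\Bigl(\frac{nb^2}{2t},\,b\Bigr).\tag{7}$$

## 5 Proofs of the Large Deviations results

### 5.1 Proof of Theorem 3.1

**Step 1: the remainder.** Let $0<c<\kappa$ and $\epsilon>0$. We claim that, for $T$ large enough,
$$\limsup_n\frac1n\log\mathbb P(D_T>\epsilon)\le-\frac{c^2}2.\tag{8}$$

Apply Lemma 4.2 on $[j,j+1]$ with $b=c\sqrt{j+1}$, for each integer $1\le j\le c^2n^2$. By (7), outside an event of probability at most $c^2n^2e^{-\rho_nnc^2/2}$,
$$M_t\le e^{c\sqrt{t+1}}\le e^ce^{c\sqrt t}\quad\text{for }1\le t\le c^2n^2.$$
Since $W(c)<\infty$, the interval $(T,c^2n^2]$ then contributes at most $\epsilon/2$ to $D_T$, provided $T$ is large.

The interval $(c^2n^2,\infty)$ contributes a variable with mean $\pi((c^2n^2,\infty))\le W(c)e^{-c^2n}$. Markov's inequality completes the proof of (8).

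**Step 2: the upper bound.** Let $y<m$. By (6) and Proposition 4.1, for every $T$,
$$\limsup_n\frac1n\log\mathbb P(\hat m_n\le y)\le-\inf\{H_T(g):\Phi_T(g)\le y+1/T\}.$$
By Proposition 3.2(b), the right side tends to $-K(y)$.

Let $y>m$. If $\kappa=0$, then $K(y)=0$ and there is nothing to prove. Otherwise take $0<c<\kappa$, $0<\epsilon<y-m$, and $T$ as in Step 1. Extending a path with slope $1$ after $T$ adds no cost, so Proposition 3.2(a) gives
$$\inf\{H_T(g):\Phi_T(g)\ge y-\epsilon\}\ge K(y-\epsilon).$$
By (6), (8) and Proposition 4.1,
$$\limsup_n\frac1n\log\mathbb P(\hat m_n\ge y)\le-\min\bigl(K(y-\epsilon),c^2/2\bigr).$$
Let $\epsilon\downarrow0$ and $c\uparrow\kappa$. Lower semicontinuity and Proposition 3.2(d) give the bound $-K(y)$.

Since $K$ is monotone on each side of $m$, these two estimates imply the upper bound for all closed sets.

**Step 3: the lower bound.** Let $g$ be a path with $H(g)<\infty$ and $\Phi(g)=y<\infty$. We first check that
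$$\liminf_{T\to\infty}e^{T-g(T)}\pi((T,\infty))=0.\tag{9}$$
If not, there is $\eta>0$ such that, for all large $T$ and all $t>T$,
$$e^{t-g(t)}\ge\frac{\eta}{\pi((t,\infty))}\ge\frac\eta{\pi((T,\infty))}.$$
Then $\int_{(T,\infty)}e^{-g}d\nu\ge\eta$ for all large $T$, which contradicts $\Phi(g)<\infty$.

Fix $\epsilon>0$. By (9), there is $T$ such that $g$ belongs to the open set
$$O=\bigl\{h:\ |\Phi_T(h)-y|<\epsilon,\ \ e^{T-h(T)}\pi((T,\infty))<\epsilon\bigr\}.$$
On $\{G_n\in O\}$, we have $\mathbb E[D_T\mid\mathcal F_T]=M_T\,\pi((T,\infty))<\epsilon$. So $D_T\le2\epsilon$ with conditional probability at least $1/2$. By (6), for large $n$,
$$\mathbb P(|\hat m_n-y|<3\epsilon)\ge\tfrac12\,\mathbb P(G_n\in O)\ge e^{-n(H(g)+o(1))}.$$
Optimizing over $g$ proves the lower bound. ∎

### 5.2 The case $\kappa=0$: proof of Theorem 3.4

**Step 1: the size of $v_n$.** By (7), for every $T$,
$$v_n\ge\min\Bigl(\frac n{2T},\ \log\frac m{\pi([T,\infty))}\Bigr),$$
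so $v_n\to\infty$.

For each fixed $t$, we have $\limsup_n v_n/n\le b_\infty(t)^2/(2t)$, where $b_\infty(t)=1+\log(m/\pi([t,\infty)))$. Moreover,
$$e^{-\beta(t)}=\int_{[0,t]}e^{s-t}\pi(ds)\le me^{-t/2}+\pi([t/2,\infty)).$$
Since $\kappa=0$, Lemma 4.3 forces $\liminf_t b_\infty(t)/\sqrt t=0$. Hence $v_n=o(n)$.

**Step 2: the upper bound.** Let $\epsilon=(y-m)/2$ and $0<\eta<1/2$. Choose an integer $j_0\ge2/\eta$ such that
$$m\sum_{i\ge0,\,j\ge j_0}e^{-\eta(i+j)}\le\epsilon.$$
Then choose $T\ge1$ with $\pi((T,\infty))\le me^{-j_0}$.

We partition the levels according to both depth and remaining mass. For $i\ge0$ and $j\ge j_0$, let
$$C_{ij}=\bigl\{t>T:\ in\le t<(i+1)n,\quad me^{-j-1}<\pi([t,(i+1)n))\le me^{-j}\bigr\}.$$
These sets are intervals, and they cover $(T,\infty)$ up to a $\pi$-null set. We have $\pi(C_{ij})\le me^{-j}$, and $b_n(t)\le j+2$ for $t\in C_{ij}$.

Put $b_{ij}=(1-\eta)j-\eta i$. If $M\le e^{b_{ij}}$ on every $C_{ij}$, then $D_T\le\epsilon$ by the choice of $j_0$.

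For $t$ in the closure of $C_{ij}$, the inequalities $i\le t/n$ and $\eta j\ge2$ give
$$b_{ij}+\frac t{2n}\ge(1-2\eta)\Bigl(j+2+\frac t{2n}\Bigr)>0.$$
Using the definition of $v_n$ and the expansion in (7), we obtain
$$f_n(b_{ij},t)\ge(1-2\eta)^2f_n(j+2,t)\ge(1-2\eta)^2\max\Bigl(v_n,\frac{i+j}8\Bigr).$$
Apply Lemma 4.2 to the closure of each nonempty cell, and sum over $i$ and $j$. For large $n$,
$$\mathbb P(D_T>\epsilon)\le C_\eta\, v_n^2\exp\bigl(-\rho_n(1-2\eta)^2v_n\bigr).$$

The good rate function $H_T$ vanishes only at the identity, and $\Phi_T(\mathrm{id})\le m$. Hence $\mathbb P(\Phi_T(G_n)\ge m+\epsilon)$ is exponentially small in $n$, which is negligible since $v_n=o(n)$. By (6), and letting $\eta\downarrow0$,
$$\limsup_n v_n^{-1}\log\mathbb P(\hat m_n>y)\le-1.$$

**Step 3: the lower bound.** Choose $t=t_n$ such that $b=b_n(t)$ satisfies $f_n(b,t)\le v_n+1$. By (7), $b^2/t\to0$. Since $b\ge1$, this gives $t\to\infty$ and $b/t\to0$. The definition of $b_n$ then gives $b\to\infty$. Set
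$$B=b+\frac t{2n},\qquad w=\frac{nB^2}t=2f_n(b,t)\sim2v_n,\qquad S_n=\frac1B\Bigl(\log M_t+\frac t{2n}\Bigr).$$

Fix $\lambda\in\mathbb R$ and let $\theta=\lambda nB/t$. Then $\theta=o(n)$, so (4) gives $\psi_r(\theta)=\frac{\theta(\theta-1)}{2n}(1+o(1))$, uniformly in $n-k<r\le n$. By (3), and since $B\le2w$,
$$\log\mathbb E[e^{\lambda wS_n}]=\frac{\lambda B}2+\Bigl(\frac{\lambda^2w}2-\frac{\lambda B}2\Bigr)(1+o(1))=\frac{\lambda^2w}2+o(w).$$
The Gärtner–Ellis theorem [DZ, Theorem 2.3.6] shows that $S_n$ satisfies an LDP with speed $w$ and rate function $x^2/2$. For $\eta>0$, it follows that
$$\mathbb P(M_t>e^{b+\eta B})=\mathbb P(S_n>1+\eta)\ge\exp\bigl(-((1+\eta)^2+o(1))v_n\bigr).\tag{10}$$

Now let $A=\int_{[t,t+n]}M_s\,\pi(ds)$, so that $A\le\hat m_n$. Its conditional mean given $\mathcal F_t$ is $me^{1-b}M_t$. On the event in (10), this exceeds $2y$ for large $n$.

By (3) and (5) with $\theta=2$, we have $\mathbb E[M_s^2\mid\mathcal F_t]\le e^{1/\rho_n}M_t^2$ for $s\in[t,t+n]$. Therefore
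$$\mathbb E[A^2\mid\mathcal F_t]\le e^{1/\rho_n}\,\mathbb E[A\mid\mathcal F_t]^2.$$
The Paley–Zygmund inequality gives $\mathbb P(A>y\mid\mathcal F_t)\ge e^{-1/\rho_n}/4$ on the event in (10). Letting $\eta\downarrow0$ concludes the proof. ∎

## 6 Comparison with other algorithms

Let $g$ be a path with $H(g)<\infty$. Jensen's inequality gives $H(g)\ge t\,\ell(g(t)/t)$, and $\ell(x)\ge(1-x)^2/2$ on $[0,1]$. Hence
$$g(t)\ge t-\sqrt{2tH(g)}.\tag{11}$$
So there is an integrable random variable $\tau_g$ with $\mathbb P(\tau_g>t)=e^{-g(t)}$. It satisfies $\mathbb E[Q(\tau_g)]=\Phi(g)$. Its relative entropy with respect to the standard exponential law is
$$\int_0^\infty g'e^{-g}(\log g'-g+t)\,dt=\int_0^\infty e^{-g}\ell(g')\,dt.\tag{12}$$
Here we used $\int gg'e^{-g}=\int g'e^{-g}=1$ and $\int tg'e^{-g}=\int e^{-g}$.

### 6.1 Crude Monte-Carlo

The empirical mean of independent copies of $Y$ has rate function $\mathcal K(y)=\sup_\lambda(\lambda y-\log\mathbb E[e^{\lambda Y}])$. The inequality proved in [Br] for indicators extends to all our observables.

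**Proposition 6.1.** *We have $K\ge\mathcal K$.*

*Proof.* Let $\Phi(g)=y$ and $H(g)<\infty$. By the entropy inequality, $\mathcal K(y)$ is at most the relative entropy (12), which is at most $H(g)$. ∎

The two costs differ only by the weight $e^{-g}$ in (12). This weight makes distortions of the far tail cheap for independent sampling, and splitting removes it.

### 6.2 Arbitrary algorithms with a fixed budget

Since $\delta_n\to0$, the estimator $\hat m_n$ uses many more than $n$ samples. We now count all samples. We take $\varphi(x)=x$, and let $\mathcal P$ be the set of atomless laws on $(0,\infty)$ with finite mean.

A *procedure* is a possibly randomized rule, which does not depend on the law of $X$. Given a budget $N$, it makes at most $N$ queries and returns a number $\tilde m_N$. Each query is a level $z\geq0$, chosen from the past observations, and is answered by a fresh sample of $\mathcal L(X\mid X>z)$. By convention, the answer is $z$ if $p(z)=0$. The procedure is *consistent* if $\tilde m_N\to\mathbb E[X]$ in probability for every law in $\mathcal P$.

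**Theorem 6.2.**

*(i) Suppose the law of $X$ is in $\mathcal P$ and $\mathbb E[X^{1+c}]=\infty$ for all $c>0$. Then every consistent procedure satisfies $\frac1N\log\mathbb P(\tilde m_N>y)\to0$ for every $y$.*

*(ii) There is a single consistent procedure with the following property. For every law in $\mathcal P$ with $\mathbb E[X^{1+c}]<\infty$ for some $c>0$, and for every $\epsilon>0$,*
$$\limsup_N\frac1N\log\mathbb P(|\tilde m_N-m|>\epsilon)<0.$$

*Proof of (i).* We use Bahadur's change of measure argument [Ba]. The assumption implies $\liminf\beta(t)/t=0$. Indeed, otherwise $Q(t)\le e^{(1-\eta)t}$ for some $\eta>0$ and all large $t$, and a moment of order greater than one would be finite.

Fix $\eta\in(0,1)$. Choose $T$ with $e^{\eta T-\beta(T)}>y$, and let $g(t)=t-\eta\min(t,T)$. The law of $Q(\tau_g)$ has survival function $e^{-g(L(a))}$. It belongs to $\mathcal P$, and its mean is $\Phi(g)\ge Q(T)e^{-g(T)}>y$.

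Apply (12) to the shifted path $g(L(z)+\cdot)-g(L(z))$. For any query $z$, the answer under the new law has relative entropy at most $d_\eta:=\ell(1-\eta)/(1-\eta)$ with respect to the answer under the original law. By the chain rule, the law $\tilde{\mathbb P}$ of the whole run has relative entropy at most $Nd_\eta$ with respect to $\mathbb P$. For $E=\{\tilde m_N>y\}$, this gives
$$\tilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le Nd_\eta+\log2.$$
Consistency gives $\tilde{\mathbb P}(E)\to1$. Since $d_\eta\to0$ as $\eta\to0$, the claim follows.

*Proof of (ii).* Write $m=\sum_{j\ge1}m_j$, where $m_j=\int_{j-1}^jQ(s)e^{-s}ds$.

Given a budget $B$, let $n=\lfloor B/(2j)\rfloor$ and run Algorithm 2.1 with $k=1$ until $Z^{nj}$ is known. This takes at most $B$ samples. We estimate $m_j$ by
$$\mathsf A(j,B)=\int_{j-1}^jZ^{\lceil ns\rceil}e^{-s}ds.$$
By Section 2.3, $Z^l=Q(\Gamma_l/n)$, where $\Gamma_l$ is the $l$-th point of a unit rate Poisson process. In particular,
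$$\mathsf A(j,B)\le e^{1-j}Q(\Gamma_{nj}/n).\tag{13}$$

The procedure re-examines each block that looks large. The budget for this depends on the number of earlier re-examinations, and not on the depth of the block. Let $j_N=\lfloor\frac12\log_2N\rfloor$, with $N$ large. Starting from the sum $0$, do the following for $j=1,\dots,j_N$.

1. Compute $U_j=\mathsf A(j,2^{-j-1}N)$. If $U_j\le j^{-2}$, add $U_j$ to the sum.
2. Otherwise, raise an alarm. If this is the $i$-th alarm, compute an independent estimate $V_{j,i}=\mathsf A(j,2^{-i-1}N)$ and add it to the sum. If $V_{j,i}\le j^{-2}/2$, stop the whole procedure.

Return the sum. The total budget is at most $N$. For the analysis, we regard all the $U_j$ and $V_{j,i}$, for $1\le i\le j\le j_N$, as drawn in advance.

*The first blocks.* Fix $j_0$ and $\epsilon$. Every run with $j\le j_0$ has $n$ of order $N$. For each $\eta>0$, Chernoff's bound gives $\sup_{s\le j}|\Gamma_{\lceil ns\rceil}/n-s|\le\eta$, outside an event of probability exponentially small in $N$.

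Since $Q$ is monotone, we may choose $\eta$ so that all these runs are then within $\min(\epsilon/(2j_0),\,1/(4j_0^2))$ of the corresponding $m_j$. In that case no stop occurs at any $j\le j_0$, and the first $j_0$ blocks produce a total error of at most $\epsilon/2$.

*Consistency.* There are at most $2j_N^2$ runs, each with $n\ge\lfloor\sqrt N/(4j_N)\rfloor$. Chebyshev's inequality gives $\mathbb P(\Gamma_{nj}/n>j+1)\le j/n$. By (13), with probability tending to one, the blocks $j>j_0$ therefore contribute at most
$$\sum_{j>j_0}e^{1-j}Q(j+1)\le e^3\int_{j_0}^\infty Q(s)e^{-s}ds.$$
Both this bound and $\sum_{j>j_0}m_j$ tend to $0$ as $j_0\to\infty$. This proves consistency.

*The exponential bound.* If $\mathbb E[X^{1+c}]<\infty$, then $Q(t)\le Ce^{t/(1+c)}$. Let $\lambda=1+c/2$, and choose $j_0$ such that
$$\sum_{j>j_0}(m_j+j^{-2})\le\frac\epsilon2,\qquad e^{1-j}Q(\lambda j)\le\frac1{2j^2}\quad\text{for }j>j_0.$$
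Let $j>j_0$ and $i\le j_0+1$. The run defining $V_{j,i}$ has $nj\ge2^{-j_0-3}N-j_N$. By (13),
$$\mathbb P(V_{j,i}>j^{-2}/2)\le\mathbb P(\Gamma_{nj}>\lambda nj)\le e^{-nj(\lambda-1-\log\lambda)}.$$
So, outside an exponentially unlikely event, all these $V_{j,i}$ are at most $j^{-2}/2$.

The first alarm after block $j_0$, if there is one, has rank at most $j_0+1$. It therefore stops the procedure. Every term added for a block $j>j_0$ is thus at most $j^{-2}$, and the total error is at most $\epsilon$. ∎

## 7 Proof of the technical estimates

*Proof of Proposition 4.1.* Let $\mathcal N$ be a unit rate Poisson process. The process $\mathcal N(n\,\cdot)/n$ satisfies the stated LDP; this is the Poisson case of Mogulskii's theorem [DZ, Chapter 5].

Construct the transitions of $R$ by accepting each point of $\mathcal N(n\,\cdot)$ with probability $R_{t-}/n$. The rejected points are contained in a Poisson process $\mathcal N'$ of rate $k$. Each jump of $G_n$ lies in $[1/n,1/(n-k)]$. Hence
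$$\sup_{t\le T}\Bigl|G_n(t)-\frac{\mathcal N(nt)}n\Bigr|\le\frac{\mathcal N'(T)}n+\frac k{n-k}\,\frac{\mathcal N(nT)}n.$$
Since $k=o(n)$, the probability that the right side exceeds a given $\epsilon>0$ decays faster than any exponential in $n$. The two processes are exponentially equivalent, so they satisfy the same LDP [DZ, Theorem 4.2.13]. ∎

*Proof of Lemma 4.2.* Let $\theta_t=\frac12+\frac{nb}t$. Then
$$b-(\theta_t-1)\frac t{2n}=\frac b2+\frac t{4n}=\frac{f_n(b,t)}{\theta_t}.$$
We apply Doob's maximal inequality to the martingale (3), using (5), in three cases.

- If $t_2\le2nb$, then $\theta_{t_2}\ge1$. Take $\theta=1+\rho_n(\theta_{t_2}-1)$, so that $\theta\ge\max(1,\rho_n\theta_{t_2})$. The probability is at most
$$\exp\Bigl(-\theta b+\frac{\theta(\theta-1)t_2}{2\rho_nn}\Bigr)=\exp\Bigl(-\frac{\theta}{\theta_{t_2}}f_n(b,t_2)\Bigr)\le e^{-\rho_nf_n(b,t_2)}.$$
- If $t_1\ge2nb$, take $\theta=\theta_{t_1}\in(0,1]$. The probability is at most $\exp\bigl(-\theta b+\theta(\theta-1)t_1/(2n)\bigr)=e^{-f_n(b,t_1)}$.
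- If $t_1<2nb<t_2$, take $\theta=1$. The probability is at most $e^{-b}=e^{-f_n(b,2nb)}$. ∎

*Proof of Lemma 4.3.* Suppose the expectation in (2) equals $C<\infty$. Since $\mathbb P(Y\ge Q(t))\ge e^{-t}$, Markov's inequality gives
$$\beta(t)\ge c\sqrt{(t-\beta(t))_+}-\log C.$$
For large $t$, either $\beta(t)\ge c\sqrt t$, or $\beta(t)\ge c\sqrt{t-c\sqrt t}-\log C$. Hence $\liminf\beta(t)/\sqrt t\ge c$.

Conversely, suppose $\beta(t)\ge c'\sqrt t$ for large $t$, with $c'>c$. For such $t$,
$$Q(t)e^{c\sqrt{\log_+Q(t)}}e^{-t}\le e^{-(c'-c)\sqrt t}.$$
This is integrable, so the expectation in (2) is finite. ∎

*Proof of Proposition 3.2.*

(a) Let $\Phi(g)<\infty$ and $g_s=(1-s)\,\mathrm{id}+sg$ for $s\in[0,1]$. By convexity, $H(g_s)\le H(g)$. By dominated convergence, $\Phi(g_s)$ is continuous in $s$, so it takes every value between $m$ and $\Phi(g)$. If $\Phi(g)=\infty$, first choose $T$ with $\Phi_T(g)\ge y$ and set $g'=1$ after $T$. This makes $\Phi(g)$ finite and does not increase $H(g)$.

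(b) Denote the infimum by $K_T$. It is non-decreasing in $T$, and $K_T\le K(y+1/T)\le K(y)$ for large $T$. Suppose its limit $C$ is finite. The level sets of each $H_S$ are compact, so a subsequence of near-minimizers converges locally uniformly to a path $g$. This path satisfies $H_S(g)\le C$ and $\Phi_S(g)\le y$ for every $S$. Thus $K(y)\le H(g)\le C$. Also $H(g)>0$, because $\Phi(g)<m$. This proves (b), and shows that $K$ is right-continuous on $(-\infty,m)$.

(c) We have $\pi((j-1,j])\le e^{1-\beta(j)}$, so Lemma 4.3 gives $W(c)<\infty$. By (11), $H(g)\le c^2/2$ implies $\Phi(g)\le W(c)$.

(d) Assume $\kappa<\infty$ and let $c>\kappa$. For $T>c^2$, set $g(t)=t-c\min(t,T)/\sqrt T$. Then
$$H(g)=T\ell(1-c/\sqrt T)\underset{T\to\infty}\longrightarrow \frac{c^2}2,\qquad \Phi(g)\ge Q(T)e^{-g(T)}=e^{c\sqrt T-\beta(T)}.$$
By Lemma 4.3, the last quantity tends to infinity along a sequence of values of $T$. By (a), $K(y)\le c^2/2$.

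It remains to prove lower semicontinuity. If $\nu$ has bounded support, it follows from Proposition 4.1 and the contraction principle. Otherwise, by (a) and (b), it is enough to prove left-continuity on $(m,\infty)$.

Fix $C>0$. By (11), there is $T_0$ such that $g(T_0)\ge1$ whenever $H(g)\le C$. Choose $T_1$ with $\nu([T_0,T_1])>0$. By Jensen's inequality, $g(T_1)\le C'$ for all these paths and some constant $C'$.

For $\eta\in(0,1)$, let $g_\eta(t)=g(t)-\eta\, g(\min(t,T_0))$. Since $\ell$ is convex and $\ell(0)=1$,
$$H(g_\eta)\le H(g)+\eta T_0,\qquad \Phi(g_\eta)\ge\Phi(g)+c_0\eta,\qquad c_0:=e^{-C'}\nu([T_0,T_1])>0.$$
Therefore $K(z+c_0\eta)\le K(z)+\eta T_0$ whenever $z\ge m$ and $K(z)<C$. If $K(y-)<\infty$, take $C>K(y-)$ and $z=y-c_0\eta$, and let $\eta\downarrow0$. This gives $K(y)\le K(y-)$. ∎

*Proof of Proposition 3.3.* Here $\nu(dt)=e^{\xi t}dt$. The function $(1-e^{-u})/u$, extended by $1$ at $0$, decreases from $+\infty$ to $0$. So $u(z)$ is well defined and smooth, and has the sign of $z-m$. Let $V(y)$ be the integral in the statement.

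Let $H(g)<\infty$ and $\Phi(g)=y$. Set $z(t)=\Phi(g(t+\cdot)-g(t))$. Then $z(0)=y$ and $z'=(g'-\xi)z-1$. The cost of the shifted paths tends to $0$, so they converge pointwise to the identity. By (11) and dominated convergence, $z(t)\to m$. With $u=u(z(t))$,
$$\ell(g')+\frac d{dt}V(z)=\ell(g')+ug'-(1-e^{-u})\ge0,$$
with equality exactly when $g'=e^{-u}$. Integrating gives $H(g)\ge V(y)$.

Conversely, solve
$$z'=(e^{-u(z)}-\xi)z-1=-z\,\frac{\ell(e^{-u(z)})}{u(z)},\qquad z(0)=y.$$
The solution converges monotonically to $m$. Define $g$ by $g'=e^{-u(z)}$, so that $g'\to1$. Then $(e^{\xi t-g}z)'=-e^{\xi t-g}$ and $e^{\xi t-g}z\to0$. Hence $\Phi(g)=y$, and the equality case gives $H(g)=V(y)$. ∎

*Proof of Corollary 3.5.* For large $t$, we have $\mathbb P(Y>Q(t))\le e^{-t}\le\mathbb P(Y>Q(t)/2)$. This gives $\beta(t)\sim ct^\gamma$ in case (i), and $\beta(t)=(1+\alpha)\log t+O(1)$ in case (ii). In both cases $\kappa=0$, so it suffices to estimate $v_n$.

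By Fubini's theorem,
$$\int_{t+n/2}^{t+n}(Q(s)-Q(t))e^{-s}ds\le\pi([t,t+n])\le\int_t^\infty e^{-\beta(s)}ds.\tag{14}$$
If $t\to\infty$ and $\beta(t+n/2)=o(n)$, then eventually $Q(t+n/2)\ge2Q(t)$. The left side of (14) is then at least $\frac12\int_{t+n/2}^{t+n}e^{-\beta(s)}ds$.

(i) The function $t\mapsto f_n(ct^\gamma,t)$ is minimal at $t_n=(2c(1-2\gamma)n)^{1/(1-\gamma)}$, with value $\frac{c(1-\gamma)^2}{1-2\gamma}t_n^\gamma$. Since $t_n^\gamma\ll n\ll t_n$, (14) gives $b_n(t_n)\sim ct_n^\gamma$. This is the required upper bound on $v_n$.

For $0<c'<c$, (14) also gives $b_n(t)\ge c't^\gamma$ for all $n$ and all $t$ beyond some $T$. For $t\le T$, we have $f_n(b_n(t),t)\ge n/(2T)$. Letting $c'\uparrow c$ gives the matching lower bound.

(ii) At $t_n=2\alpha n\log n$, (14) gives $b_n(t_n)\sim\alpha\log n$. Hence $v_n\le(\alpha+o(1))\log n$.

For $t\ge n/\log^2n$, (7) and (14) give $f_n(b_n(t),t)\ge b_n(t)\ge(\alpha-o(1))\log n$. For smaller $t$, (7) gives $f_n(b_n(t),t)\ge\frac12\log^2n$. ∎

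## 8 Conclusion and perspectives

Theorems 3.1 and 3.4 describe the large deviations of the idealized AMS estimator for every integrable, non-negative, non-decreasing observable. Cramér's condition is replaced by a condition weaker than every moment of order greater than one. When all samples are counted, Theorem 6.2 shows that the threshold is exactly the existence of such a moment.

Three questions remain open. First, Theorem 3.4 concerns the untruncated estimator, and we expect the speed to depend on $\delta_n$ when runs are stopped early. Second, Theorem 6.2 says when a positive exponent per sample is possible, but does not optimize it. Third, all the results use exact conditional sampling. It would be interesting to know how much mixing a Markov chain resampling step needs in order to preserve the condition $\kappa>0$.

## References

[Ba] R. R. Bahadur. *Some Limit Theorems in Statistics.* SIAM, 1971.

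[Br] C.-E. Bréhier. Large deviations principle for the Adaptive Multilevel Splitting algorithm in an idealized setting. *ALEA* 12 (2015), 717–742. arXiv:1502.06780.

[BGT] C.-E. Bréhier, L. Goudenège, L. Tudela. Central limit theorem for adaptive multilevel splitting estimators in an idealized setting. In *Monte Carlo and Quasi-Monte Carlo Methods*, Springer, 2016. arXiv:1501.01399.

[BLR] C.-E. Bréhier, T. Lelièvre, M. Rousset. Analysis of adaptive multilevel splitting algorithms in an idealized case. *ESAIM Probab. Stat.* 19 (2015), 361–394.

[CDGR] F. Cérou, B. Delyon, A. Guyader, M. Rousset. On the asymptotic normality of adaptive multilevel splitting. *SIAM/ASA J. Uncertain. Quantif.* 7 (2019). arXiv:1804.08494.

[CG] F. Cérou, A. Guyader. Adaptive multilevel splitting for rare event analysis. *Stoch. Anal. Appl.* 25 (2007), 417–443.

[CR] N. Chopin, C. P. Robert. Properties of nested sampling. *Biometrika* 97 (2010). arXiv:0801.3887.

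[DLLO] L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44 (2016). arXiv:1509.05845.

[DZ] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Second edition, Springer, 1998.

[Gi] R. D. Gill. Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* 11 (1983).

[GHM] A. Guyader, N. Hengartner, E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* 64 (2011).

[KM] I. Kontoyiannis, S. P. Meyn. Computable exponential bounds for screened estimation and simulation. *Ann. Appl. Probab.* 18 (2008). arXiv:math/0612040.

[Sk] J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Anal.* 1 (2006).

[Wa] C. Walter. Point process-based Monte Carlo estimation. *Stat. Comput.* 27 (2017). arXiv:1412.6368.
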